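\documentclass[11pt]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Stability of queueing networks with batch input and negative arrivals is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We consider open networks of exponential single server queues in which a customer leaving one node may reach another as an ordinary customer, a negative customer or a disaster. With single Poisson arrivals, the traffic equations decide whether such a network is stable. We prove that no algorithm does so when batches are allowed. For every recursively enumerable set $\mathcal S$ we construct one network, with Poisson batches of size $1$ or a fixed large size $B$, whose routing probabilities are affine in a parameter $x$. At $x=10^{-N}$ it is positive recurrent if $N\in\mathcal S$ and transient otherwise. The same holds with single arrivals if some nodes have hyperexponential renewal input. It follows that the stability region of a fixed network need not be semialgebraic, and that the mean population of stable networks has no computable upper bound.\\
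\textbf{Keywords:} Batch arrival, Disasters, G-network, Negative customers, Renewal process, Stability, Undecidability

\section{Introduction}\label{sec1}
Gelenbe \cite{Gel91} showed that a Jackson network keeps its product form when a served customer may travel on as a negative customer, which removes one customer from the node it reaches. The result was extended to batch removals by Gelenbe \cite{Gel93}, and to disasters, which empty a node, by Chao \cite{Chao}. In these networks customers enter singly according to Poisson processes, and stability can be read from nonlinear traffic equations.

More general input has mostly been treated for one node. Gelenbe, Glynn and Sigman \cite{GGS} observed that stability under negative arrivals may depend on entire distributions. Yang and Chae \cite{YC} analysed the $GI/M/1$ queue with negative arrivals. Gupta, Kumar and Barbhuiya \cite{GKB} solved the $GI^X/M/1$ queue with both negative customers and disasters. They expressed its distribution through the roots of a characteristic equation, gave its stability conditions, and proposed extending the method to more complicated models. For networks with batches, Miyazawa and Taylor \cite{MT} recovered a product form by adding extra arrivals at empty nodes.

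This leaves a basic question: when is a network of the queues of \cite{GKB} stable? We show that no algorithm answers it, even for a fixed network with one varying parameter. Either of the two generalizations made in \cite{GKB}, batches or renewal input, is enough for this. The queue of \cite{GKB} is itself the key component. A large batch turns it on and one disaster turns it off, so a weak stream can control an arbitrarily strong one.

Undecidability was brought into queueing theory by Gamarnik \cite{Gam}, for constrained random walks and generalized priority policies. Gamarnik and Katz proved it, from a given initial state, for deterministic priority networks with finite buffers and zero service times \cite{GK09} and for the Skorokhod problem \cite{GK10}. The closest result is that of Baeumer and Kresin \cite{BK}, who show that stationarity of Hawkes processes with inhibition is undecidable when the dimension is part of the input. Our overall plan is the same as theirs. A machine of Hooper's type \cite{Hoo} takes care of arbitrary initial states, stacks are coded as in \cite{SS}, and geometric growth keeps the noise below the required precision. Machines of this type were used for deterministic stability in \cite{BBKT}.

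The new problem here is to compute inside a network which has no scheduling decisions and no free interaction weights. A customer produces at most one signal, a server can never be switched off, and a queue is visible to other nodes only through being busy or idle. Every gate therefore errs at a constant rate, while the simulation needs exact arithmetic.

Section \ref{sec2} describes the model and states the main theorem, which is proved in Section \ref{sec3}. Section \ref{sec4} treats single arrivals. Section \ref{sec5} draws consequences for explicit and numerical solutions, and Section \ref{sec6} concludes. The part of the proof that concerns machines is in the Appendix.

\section{Model description}\label{sec2}
There are finitely many nodes. Node $i$ has an infinite buffer and one exponential server of rate $\mu_i>0$. From outside it receives three independent Poisson streams: batches of $b_i$ customers at rate $\lambda_i$, negative customers at rate $\eta_i$, and disasters at rate $\delta_i$. These three rates may be zero. A negative customer removes the customer in service and a disaster removes all customers at the node. Neither affects an empty node, and both vanish at once.

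A customer served at $i$ goes to a node $j\ne i$ as a customer, a negative customer or a disaster with probabilities $p^+_{ij}$, $p^-_{ij}$ and $p^\dagger_{ij}$. It leaves with the remaining probability $p_{i0}$. The network is \emph{open} if $(p^+_{ij})$ has spectral radius less than one. The queue lengths form a Markov chain $Q(t)$ with bounded rates. An irreducible network is \emph{stable} if $Q$ is positive recurrent.

\begin{theorem}\label{main}
Let $\mathcal S$ be a recursively enumerable set of positive integers. There are an integer $B$ and open irreducible networks $\mathcal N(x)$, $0<x\le1$, with the following properties.
\begin{enumerate}
\item The nodes, the rates $\lambda_i,\mu_i,\eta_i,\delta_i$ and the batch sizes $b_i\in\{1,B\}$ do not depend on $x$, and the rates are rational.
\item The routing probabilities are affine in $x$ with rational coefficients.
\item For every $N\ge1$, $\mathcal N(10^{-N})$ is positive recurrent if $N\in\mathcal S$ and transient if $N\notin\mathcal S$.
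\end{enumerate}
\end{theorem}

\section{The stability analysis}\label{sec3}
The network will iterate a piecewise linear map on large queue lengths. Throughout, $\|\cdot\|$ is the maximum norm. For a $d\times d$ matrix $w$ define
\begin{equation}\label{Phi}
\Phi_i(z)=\max_{t\ge0}\sum_{j}w_{ij}(z_j-t)^+,\qquad z\in\mathbb R_+^d .
\end{equation}
This map is Lipschitz and positively homogeneous. The next result is proved in the Appendix.

\begin{proposition}\label{map}
There are integers $d$ and $\beta\ge2$, and a matrix $w(x)$ with one entry equal to $x$ and all others fixed rationals, such that the following hold for $x=10^{-N}$.
\begin{itemize}
\item[(a)] If $N\in\mathcal S$, some iterate of $\Phi$ is identically zero.
\item[(b)] If $N\notin\mathcal S$, there are $z^*\in\mathbb Q_+^d$ and $c>0$ such that every finite sequence $z^0=z^*,z^1,\dots$ in $\mathbb R_+^d$ with $\|z^{j+1}-\Phi(z^j)\|\le c(2\beta)^{-j}$ satisfies $\|z^j\|\ge c$ for all $j$.
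\end{itemize}
\end{proposition}

\subsection{Construction of the network}
Let the integer $M\ge1$ bound the absolute row sums of $w(x)$ for $0<x\le1$. For a small rational $\theta>0$ put
\[
\rho=(2\beta)^3(5M)^2,\quad W=\rho w,\quad A=5\rho M,\quad R=\theta^{-5},\quad \nu_l=\theta^{10l+14},\quad \delta=\nu_{22}.
\]
Constants implied by $O(\cdot)$ depend only on $d,M,\beta$, and never on $\theta$ or $x$. We fix $\theta$ small enough in terms of them.

A \emph{link} of rate $c$ from $i$ to $j$ means that $\mu_i$ times the relevant routing probability equals $c$. Except at switches, the service rate of a node is the total rate of its outgoing links. We use one letter for a node and its content, and write $[Z]=1\{Z>0\}$. Indices $k$ are taken modulo $3$.

\emph{Switches.} A switch has batches of size $B$, service rate $\mu$ and external disasters of rate $\delta$. The rational number $\mu$ exceeds, for all $x$, the total rate of the links that will leave any switch. We take $B\ge\mu/\delta$.

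\emph{Registers.} There are three clock registers $C_k$ and three layers $X_k=(X_{k,1},\dots,X_{k,d})$ of data registers. Each register has single external arrivals at a rate equal to its own service rate.

\emph{Sensors.} A sensor of a register $X$ is a chain $Y_1,\dots,Y_{20}$ followed by an \emph{output}, which is a switch of batch rate $\nu_{21}$. Node $Y_1$ has single external arrivals of rate $\nu_0$. For $l<20$, node $Y_l$ sends customers to $Y_{l+1}$ at rate $\nu_l$, and $Y_{20}$ sends disasters to the output at rate $\nu_{20}$. There are two kinds of sensor.
\begin{itemize}
\item In an \emph{exact} sensor, $X$ sends negative customers to each $Y_l$ at rate $\theta^{-4}\nu_{l-1}$. Every register $X$ has an exact sensor, with output $P_X$.
\item In a \emph{fast} sensor, $X$ sends disasters to each $Y_l$ at rate $\theta^{-1}\nu_{l-1}$, and each $Y_l$ has external disasters of rate $\delta$. Each $C_k$ also has a fast sensor, with output $G_k$.
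\end{itemize}
Registers have no other outgoing links, so their service rates are $O(\theta^{10})$. We abbreviate $P_{X_{k,j}}$ to $P_{k,j}$.

\emph{Gates.} A gate is a switch of batch rate $1$ to which each of its inputs sends disasters at rate $\theta^{-10}$. The gate $E_k$ has the single input $G_k$. The gate $H_k$ has the inputs $G_{k+1},P_{k-1,1},\dots,P_{k-1,d}$.

\emph{Reference nodes.} We add one sensor of each kind for a fictitious register which is always busy, so that its signals are external Poisson streams. The exact one has output $P^1$, and the fast one is followed by a gate $E^0$. Finally, $P^0$ is a switch of batch rate $\nu_{21}$ with additional external disasters of rate $\nu_{20}$.

The links into the registers are listed by the formulae
\begin{align}
v(C_k)&=A[E_{k+1}]-(A-\tfrac12)[H_k]-[G_{k+1}],\label{vC}\\
v(X_{k,i})&=[P_{C_{k-1}}]-[P^1]+\sum_jW_{ij}\bigl([P_{k-1,j}]-[P^0]\bigr)\nonumber\\
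&\quad-R[E_k]+R[E^0]+R[E_{k+1}]-R[E_{k+1}].\label{vX}
\end{align}
Each term $c[Z]$ is a link of rate $|c|$ from $Z$. It carries customers if $c>0$ and negative customers if $c<0$. The last two terms of (\ref{vX}) are separate links, needed in Section \ref{secstable}. Thus $v(X)$ is the drift of a busy register $X$. We write $v^+(X)$ for its arrival intensity, which is the sum of the positive terms plus $O(\theta^{10})$.

Properties 1 and 2 of Theorem \ref{main} are clear. The routes of ordinary customers contain no cycle, so the network is open and can empty from any state. Any state can be reached from the empty one: fill each chain from its far end, then the registers, and then the switches, whose surplus customers can exit. Hence the network is irreducible.

In outline, the output of a sensor is busy when its register is busy, and a gate is busy when none of its inputs is. The clock registers pass their content around a ring. Each time they do so, one layer drains and loads the next with $\rho\Phi$ of its content.

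\subsection{Sample-path relations}
We drive the network by independent Poisson clocks, one for each external stream, link and exit. A link or exit clock has no effect when its node of origin is empty. The \emph{pattern} of a state is its set of busy nodes. For a clock of rate $c$ and a given pattern, the number of rings that find this pattern, minus $c$ times the time spent in it, is a martingale of variance at most $ct$.

From the same clocks we run \emph{shadow} processes, started empty. Each exact sensor has a shadow in which its register is treated as always busy. So does each fast sensor together with its gate $E_k$ or $E^0$. Each output of an exact sensor has a second shadow in which $Y_{20}$ is treated as always busy. This second shadow is a copy of $P^0$, and $P^0$ gets a shadow as well. Shadows of the same kind have the same law, because all switches have the same service rate.

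The \emph{backlog} of the exact sensor of $X$ is $y_X=\sum_lY_l/\nu_{l-1}$. It has bounded jumps, and its drift is at most $20-\theta^{-4}[X]$ when it is positive.

Every shadow regenerates at its empty state, and the cycle lengths have exponential moments. This is clear when all its nodes have external disasters. For an exact sensor it follows from the drift bound, since each visit to $y_X=0$ is followed by an external disaster at the output with probability bounded below. So the busy time of each shadow node in $[0,t]$ is a linear function of $t$ plus $o(t^{2/3})$, almost surely. Let $\pi_1$ and $\pi_0$ be the busy fractions of the first and second shadows of $P_X$.

Let $\Omega_n$ be the event that all these martingales and centred busy times are at most $(n+t)^{2/3}$ in absolute value for all $t\ge0$. Doob's inequality on the intervals $[0,2^jn]$ shows that
\begin{equation}\label{Omega}
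\Pr(\Omega_n)\to1\quad\text{as }n\to\infty,\ \text{uniformly in the initial state.}
\end{equation}

We now work on $\Omega_n$ within a time horizon $[0,T]$, and set $\Delta=(n+T)^{2/3}$. The symbol $\eps$ denotes a quantity bounded by $K\Delta$, where $K$ may depend on the network but not on $n$, $T$ or the initial state. For functions of time we write
\[
f\preceq g\ \text{ on }I\quad\text{if}\quad\int_{I'}(f-g)\le\eps\ \text{ for every interval }I'\subset I,
\]
and $f\simeq g$ if $f\preceq g$ and $g\preceq f$. Rates of events are compared in the same integrated sense.

The reflection formula for a queue, and the drift bound for the backlog, give
\begin{align}
X(t)&=\max\Bigl\{X(s)+\int_s^tv(X),\ \max_{s\le r\le t}\int_r^tv(X)\Bigr\}\pm\eps,\label{refl}\\
y_X(t)&\le\max\Bigl\{y_X(s)+\int_s^t(20-\theta^{-4}[X]),\ \max_{s\le r\le t}\int_r^t(20-\theta^{-4}[X])\Bigr\}+\eps.\label{back}
\end{align}
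If $Z$ sends negative customers to the register $X$ at rate $c$, counting removals gives
\begin{equation}\label{bal}
c\int_s^t[Z][X]\le X(s)+\int_s^tv^+(X)+\eps .
\end{equation}
Gaps between external disasters have length at most $\eps$. Hence a node with such disasters holds at most $\eps$ customers from time $\eps$ on. We call a register \emph{quiet} on $I$ if $[X]\preceq O(\theta^5)$ on $I$.

\begin{lemma}\label{sens}
\begin{itemize}
\item[(a)] At all times $[E^0]\preceq O(\theta^{10})$ and $[G_k]\preceq20\theta^{-1}[C_k]+O(\theta^{10})$. For a gate $Z$ with inputs $Z_i$,
\[
\Bigl|[Z]-\prod_i(1-[Z_i])\Bigr|\preceq O(\theta^{10}).
\]
\item[(b)] While $C_k>0$, we have $1-[G_k]\preceq O(\theta^{10})$ and $[E_k]\simeq[E^0]$.
\item[(c)] We have $\pi_0=O(\theta^{10})$, $\pi_1=1-O(\theta^{10})$ and $[P^0]\simeq\pi_0$. If $X>0$ on $[s,s']$, then $y_X\le\eps$ and $[P_X]\simeq\pi_1$ on $[s+2\theta^4y_X(s),s']$. This includes the fictitious register and $P^1$.
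\item[(d)] If $X$ is quiet on $I$, then $[P_X]\simeq\pi_0$ on $I$.
\end{itemize}
\end{lemma}

\begin{proof}
A switch of batch rate $\lambda$ has the following three properties.
\begin{itemize}
\item[(S1)] It empties at rate at most $\lambda+O(\delta)$.
\item[(S2)] It is emptied by a service completion or by the external disasters of rate $\delta$ at rate at most $O(\delta)$.
\item[(S3)] If it is empty in every pattern of a set $\mathcal A$, then $\lambda1_{\mathcal A}$ is at most the rate of entrances to $\mathcal A$ plus $O(\delta)$.
\end{itemize}
Indeed, each busy period starts with a batch. If it ends with a service, it contains at least $B\ge\mu/\delta$ services. Also, each batch that finds the pattern in $\mathcal A$ causes an exit from $\mathcal A$.

For the output $Z$ of a sensor these properties give
\begin{equation}\label{out}
[Y_{20}][Z]\preceq O(\theta^{10}),\qquad 1-[Z]\preceq\theta^{-10}[Y_{20}]+O(\theta^{10}).
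\end{equation}
For a gate, (S1) gives $[Z_i][Z]\preceq O(\theta^{10})$. The set where the gate and all its inputs are empty is entered only when an input empties or by an event of (S2). So by (S3) it is occupied for a fraction $O(\theta^{10})$ of the time. This proves the gate estimate.

In a fast sensor put $[Y_0]=1$. Busy periods of $Y_l$ start at rate $\nu_{l-1}[Y_{l-1}](1-[Y_l])$. They end at a rate between $\theta^{-1}\nu_{l-1}[X][Y_l]$ and $\theta^{-1}\nu_{l-1}[X]+2\nu_l$. Therefore
\[
[X][Y_l]\preceq\theta[Y_{l-1}],\qquad 1-[Y_l]\preceq1-[Y_{l-1}]+\theta^{-1}[X]+2\theta^{10}.
\]
Iterating these and using (\ref{out}) proves the remaining inequalities in (a) and (b). While $C_k>0$, the nodes $Y_1,\dots,Y_{20},G_k,E_k$ merge with their shadows one after another at external disasters. This takes time at most $\eps$. The same is true of $E^0$, so $[E_k]\simeq[E^0]$.

For (c), flow balance bounds the busy fraction of $Y_l$ in the shadow of an exact sensor by $\theta^{4l}$. Then (\ref{out}) gives the sizes of $\pi_0$ and $\pi_1$. The switch $P^0$ merges with its shadow at its first external disaster. By induction over clock rings, each $Y_l$ of an exact sensor is at least its shadow, so the two chains agree when $y_X=0$. If $X$ stays busy, this happens by time $s+2\theta^4y_X(s)+\eps$, and the chains then stay equal. The outputs merge at the next external disaster. The bound on $y_X$ follows from (\ref{back}).

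For (d), suppose $Y_{l-1}$ is busy. Arrivals minus potential removals at $Y_l$ then have rate
\[
\nu_{l-1}(1-\theta^{10}-\theta^{-4}[X])\succeq\nu_{l-1}/2 .
\]
By induction on $l$, the node $Y_{20}$ is busy throughout $I$ apart from an initial time $\eps$. Then $P_X$ merges with its second shadow.
\end{proof}

Let $V$ be the sum of all register contents and backlogs, including the reference backlog. Since $R[E^0]\preceq O(\theta^5)$, equations (\ref{refl}) and (\ref{back}) show that
\begin{equation}\label{grow}
\text{each term of $V$ increases on $[s,t]$ by at most $O(t-s)+\eps$.}
\end{equation}
From (\ref{vC}) and Lemma \ref{sens} we also have
\begin{equation}\label{clock}
v(C_k)\succeq\tfrac12-\tfrac32[G_{k+1}]-O(\theta^{10})\ \text{ always},\qquad v(C_k)\preceq-1+O(\theta^{10})\ \text{ while }C_{k+1}>0 .
\end{equation}

\subsection{One phase of the clock}
A \emph{phase of type $k$} starts at a time $s$ at which $C_{k-1}(s)=0$ and $\sigma=C_k(s)>0$. It ends at the first later time $s'$ at which $C_k$ is empty. Put $I=[s,s']$ and $\sigma'=C_{k+1}(s')$. If $\sigma'>0$, a phase of type $k+1$ starts at $s'$.

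In this subsection we assume that $s+2\sigma\le T$ and $\sigma\ge K_0\Delta$. The constant $K_0$ is so large that every $\eps$ below is at most $\theta\sigma$.

\begin{lemma}\label{lclock}
The phase has length $(1+O(\theta))\sigma$. On $I$ the register $C_{k-1}$ is quiet and at most $\eps$, and $1-[E_{k-1}]\preceq O(\theta^9)$. The register $C_{k+1}$ is busy from time $s+\eps$ on, and
\begin{equation}\label{sigma}
\sigma'=C_{k+1}(s)+\tfrac12\sigma+(A-\tfrac12)m+O(\theta)\sigma ,
\end{equation}
where $m$ is the time in $I$ during which at least one of $P_{k,1},\dots,P_{k,d}$ is busy.
\end{lemma}

\begin{proof}
Work up to time $\min(s',s+2\sigma)$. As $C_k>0$, (\ref{clock}) and (\ref{refl}) give $C_{k-1}\le\eps$. Moreover $v^+(C_{k-1})\preceq O(\theta^{10})$, so (\ref{bal}) with $Z=G_k$ gives $[C_{k-1}]\preceq O(\theta^{10})$. By Lemma \ref{sens}(a), both $[G_{k-1}]$ and $1-[E_{k-1}]$ are $\preceq O(\theta^9)$. Hence
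\[
\bigl|v(C_{k+1})-\tfrac12-(A-\tfrac12)\max_j[P_{k,j}]\bigr|\preceq O(\theta^9).
\]
So $C_{k+1}$ is busy from time $s+\eps$ on, and by (\ref{clock}) $C_k$ drains at rate $1+O(\theta^{10})$. The remaining claims follow from (\ref{refl}).
\end{proof}

Consider the following conditions at the start of a phase of type $k$.
\begin{itemize}
\item[(I)] $C_{k+1}$, $\|X_{k+1}\|$, the backlog of $C_k$ and the reference backlog are at most $\eps$.
\item[(II)] $\|X_k\|\le\sigma/4$.
\item[(III)] $\|X_{k-1}\|$ and the backlogs of layer $k$ are at most $\eps$.
\end{itemize}

\begin{lemma}\label{ldata}
Suppose $V(s)\le\theta^{-3}\sigma$. Then the next phase satisfies (I). It satisfies (II) if the present phase satisfies (I), and it satisfies (III) if the present phase satisfies (II). The constants in these conclusions do not depend on those in the hypotheses. If the present phase satisfies all three conditions, then
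\begin{equation}\label{step}
\|X_{k+1}(s')-\rho\Phi(X_k(s))\|\le\eps,\qquad \sigma'\le\tfrac35\sigma+2A\|X_k(s)\| .
\end{equation}
\end{lemma}

\begin{proof}
Put $s_1=s+3\theta\sigma$ and $\kappa=\pi_1-\pi_0$. By Lemmas \ref{sens}(b) and \ref{lclock}, $[E_k]\simeq[E_{k+1}]\simeq[E^0]$ on $I$.

\emph{Layer $k-1$ is erased.} On $I$ its registers have $v\preceq-R/2$ and $v^+\preceq O(1)$. So they are at most $\eps$ on $[s_1,s']$. By (\ref{bal}) with $Z=E_{k-1}$, they are quiet there. By Lemma \ref{sens}(c), the backlogs of $C_k$ and $C_{k+1}$ and the reference backlog are at most $\eps$ on $[s_1,s']$. This proves (I) for the next phase.

On $[s_1,s']$ we now have $[P_{C_{k-1}}]\simeq[P_{k-1,j}]\simeq\pi_0$ and $[P_{C_k}]\simeq[P^1]\simeq\pi_1$. Substitution in (\ref{vX}) gives
\begin{equation}\label{exact}
v(X_{k,j})\simeq-\kappa,\qquad v^+(X_{k,j})\preceq O(\theta^5),\qquad v(X_{k+1,i})\simeq\sum_jW_{ij}\bigl([P_{k,j}]-\pi_0\bigr).
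\end{equation}
The first and third relations have no error of order $\theta$. This is the purpose of the reference nodes.

\emph{Layer $k+1$ is loaded.} Under (I), equations (\ref{grow}) and (\ref{exact}) give $\|X_{k+1}(s')\|\le\rho Mm+O(\theta)\sigma$. By (\ref{sigma}), $\sigma'\ge\sigma/3+4\rho Mm$. This proves (II) for the next phase.

\emph{Layer $k$ is read.} Under (II), equation (\ref{exact}) shows that $\|X_k\|\le\eps$ on $[s+\sigma/2,s']$. By (\ref{bal}) with $Z=P^1$, the registers of layer $k$ are quiet there. So $v(X_{k+1,i})\simeq0$ on this interval. Consequently at most $\eps$ potential removals find $X_{k+1,i}$ empty. These include the rings of its own service clocks, so its idle time in the interval is at most $\eps$. By (\ref{back}), its backlog is at most $\eps$ at time $s'$. This proves (III) for the next phase.

Finally assume all three conditions, and let $z=X_k(s)$. By (I) and (III), the argument for (\ref{exact}) now applies on all of $I$. Hence
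\[
X_{k,j}(s+t)=(z_j-\kappa t)^+\pm\eps .
\]
This register starts with backlog at most $\eps$ and is busy until time $s+z_j/\kappa-\eps$. It is quiet after time $s+z_j/\kappa$. By Lemma \ref{sens}(c) and (d), $[P_{k,j}](s+t)\simeq\pi_0+\kappa1\{\kappa t<z_j\}$. Formula (\ref{refl}) therefore gives
\[
X_{k+1,i}(s')=\max_{t\ge0}\sum_jW_{ij}(z_j-\kappa t)^+\pm\eps=\rho\Phi_i(z)\pm\eps .
\]
Also $m\le\|z\|/\kappa+O(\theta)\sigma$, and (\ref{sigma}) gives the bound on $\sigma'$.
\end{proof}

Now consider consecutive phases $j=0,1,\dots$, with starting times $s_j$ and sizes $\sigma_j$, as long as they meet the standing assumptions of this subsection. Suppose $V(s_0)=O(\theta^{-2})\sigma_0$. We claim that
\begin{equation}\label{regular}
\text{Lemma \ref{ldata} always applies,}\quad\text{(I)--(III) hold for }j\ge3,\quad V(s_j)=O(\sigma_j)\text{ for }j\ge5 .
\end{equation}
By (\ref{sigma}), $\sigma_{j+1}\ge\sigma_j/3$. With (\ref{grow}) this gives $V(s_j)\le\theta^{-3}\sigma_j$ for $j\le5$. So (I)--(III) hold for $j=3,4,5$. When they hold in three consecutive phases $j-2,j-1,j$, every term of $V$ is at most $\eps$ at the start of one of these phases. Then (\ref{grow}) gives $V(s_j)=O(\sigma_j)$, and the claim follows by induction.

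\subsection{Transience}
Let $N\notin\mathcal S$, and take $z^*$ and $c$ from Proposition \ref{map}(b). Choose a large $n$ with $nz^*$ integral. Start with $X_0=nz^*$ and $C_0=\sigma_0=4n\|z^*\|$, and with all other nodes empty. A phase of type $0$ starts, and it satisfies (I)--(III).

Let $z^j$ be the content of the layer read in phase $j$, at time $s_j$, divided by $n\rho^j$. We show by induction, on $\Omega_n$, that all phases occur and satisfy (I)--(III), and that
\[
\sigma_j\le\sigma_0A^j,\qquad\|z^j\|\ge c .
\]
For phase $j$ we may take $T=3\sigma_0A^j$. By the choice of $\rho$, we have $A^{2/3}=\rho/(2\beta)$, so
\[
\Delta\le K n^{2/3}\rho^j(2\beta)^{-j}
\]
with $K$ independent of $n$ and $j$. By (II), $\sigma_j\ge4cn\rho^j$, which exceeds $K_0\Delta$ for large $n$, uniformly in $j$. Thus Lemma \ref{ldata} and (\ref{regular}) apply. By (\ref{step}) and (II), $\sigma_{j+1}\le A\sigma_j$ and
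\[
\|z^{j+1}-\Phi(z^j)\|\le K'n^{-1/3}(2\beta)^{-j}\le c(2\beta)^{-j}.
\]
Proposition \ref{map}(b) gives $\|z^{j+1}\|\ge c$, which completes the induction.

The phases have infinite total length, and a clock register is busy throughout each of them. So the network never empties on $\Omega_n$. By (\ref{Omega}) this has positive probability, and the network is transient.

\subsection{Positive recurrence}\label{secstable}
Let $N\in\mathcal S$. Let $\overline V$ be $V$ plus the contents of all nodes with external disasters. It has finite sublevel sets. We claim that there is $T_*$ such that, for large $n$ and every initial state with $\overline V=n$,
\begin{equation}\label{halve}
\text{on $\Omega_n$, $\ \overline V\le n/2$ at some time before $T_*n$.}
\end{equation}
Since $\overline V-V\le\eps$ after time $\eps$, it suffices to reach $V\le n/4$ after that time. Let $I=[2n,(2+\gamma)n]$, where $\gamma>0$ is a small constant chosen before $\theta$. By (\ref{grow}), $V=O(n)$ up to time $3n$.

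\emph{Suppose first that $C_0+C_1+C_2\le\theta^2n$ throughout $I$.} The first inequality in (\ref{clock}) forces $\int_I[G_k]\ge|I|/4$ for each $k$. Lemma \ref{sens}(a) then gives $\int_I[C_k]\ge\theta|I|/100$. By (\ref{bal}) with $Z=G_{k+1}$ and the gate estimate,
\[
\int_I[C_k]\le\theta^2n+(A+1)\int_I[E_{k+1}]+O(\theta^{10})n .
\]
Hence $\int_I[E_k]\ge c_1\theta n$ for each $k$, with $c_1>0$ independent of $\theta$.

For a data register $X$ it follows that $\int_Iv(X)\le O(n)-c_1\theta^{-4}n$. So $X$ is empty at some time in $I$. Through the link $+R[E_{k+1}]$ in (\ref{vX}), it also receives at least $c_1R\theta n-\eps$ customers during $I$. All but $O(n)$ of them are removed, and removals occur at rate at most $3R[X]$. Therefore $\int_I[X]\ge c_1\theta n/4$.

Thus every register is busy for a time of order at least $\theta n$ in $I$. A positive backlog has drift at most $20-\theta^{-4}[X]$, so every backlog vanishes at some time in $I$. By (\ref{grow}), at the end of $I$ we have $V\le\theta^2n+O(\gamma n)\le n/4$.

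\emph{Suppose instead that $C_0+C_1+C_2>\theta^2n$ at some time in $I$.} By (\ref{clock}), all three clock registers drain while all are busy. So one of them is empty before time $2n$. Going back to the last time at which one was empty, we find $s$ and $k$ with $C_{k-1}(s)=0$ and $C_k(s)+C_{k+1}(s)\ge0.9\,\theta^2n$.

If $C_k(s)\ge\theta^2n/10$, a phase starts at $s$. Otherwise, by (\ref{clock}), $C_k$ empties within time $\theta^2n/5$ while $C_{k+1}$ stays above $\theta^2n/2$, and a phase starts then. In either case some phase starts before time $3n$ with $\sigma_0\ge\theta^2n/10$, so that $V(s_0)=O(\theta^{-2})\sigma_0$.

Any fixed number of subsequent phases fits in a horizon proportional to $n$, by (\ref{grow}). Their sizes satisfy $\sigma_j\ge3^{-j}\sigma_0\ge K_0\Delta$ for large $n$. So (\ref{regular}) applies to them. By (\ref{step}) and Proposition \ref{map}(a), there is $j_0$, independent of $n$ and of the initial state, such that the layer read in phase $j\ge j_0$ is at most $\eps$. For these phases $\sigma_{j+1}\le\frac23\sigma_j$. After a further fixed number of phases, $V(s_j)=O(\sigma_j)\le n/4$. This proves (\ref{halve}).

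Let $\tau$ be the first time at which $\overline V\le n/2$, capped at $T_*n$. The upward jumps of $\overline V$ have bounded size and rate. So (\ref{Omega}), (\ref{halve}) and the Cauchy--Schwarz inequality give $\mathbb E\,\overline V(Q(\tau))\le\frac34n$ for all $n$ above some $n_0$. Iterating, the mean time to reach the finite set $\{\overline V\le n_0\}$ is at most $4T_*n$. Hence the network is positive recurrent, and Theorem \ref{main} is proved. \qed

\section{Special cases}\label{sec4}
We now take all batch sizes equal to one. The outcome depends on whether the input is Poisson.

\begin{description}
\item[Case 1:] \emph{Single Poisson arrivals.} Stability of an open irreducible network with rational data is then decidable. This rests on the known product form \cite{Gel91,Chao}, and we include the argument for comparison. Put
\[
\Lambda_j=\lambda_j+\sum_i\mu_ip^+_{ij}q_i,\qquad\Gamma_j=\eta_j+\sum_i\mu_ip^-_{ij}q_i,\qquad D_j=\delta_j+\sum_i\mu_ip^\dagger_{ij}q_i .
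\]
The traffic equations are
\begin{equation}\label{traffic}
\Lambda_j=q_j\Bigl(\mu_j+\Gamma_j+\frac{D_j}{1-q_j}\Bigr).
\end{equation}
The last term is omitted if $D_j\equiv0$, and otherwise we require $q_j<1$.

Given $q$, let $\tilde q_j$ solve the $j$th equation with $\Lambda_j,\Gamma_j,D_j$ evaluated at $q$. Let $\overline q$ solve $\mu_jq_j=\Lambda_j(q)$. For $0<q\le\overline q$ we have $c\Lambda(q)\le\tilde q\le\overline q$ with a small constant $c>0$. The solution $\underline q$ of $q=c\Lambda(q)$ is positive by irreducibility. Brouwer's theorem on the box $[\underline q,\overline q]$ gives a positive solution of (\ref{traffic}).

For the measure $\prod_jq_j^{n_j}$, the flow into the state $(n_j)$, divided by its weight and including null events, is
\[
\sum_j\Bigl\{\mu_jp_{j0}q_j+\Gamma_jq_j+1_{n_j>0}\frac{\Lambda_j}{q_j}+1_{n_j=0}\Bigl(\Gamma_j+\frac{D_j}{1-q_j}\Bigr)\Bigr\}.
\]
By (\ref{traffic}) this equals the outflow rate $\sum_j(\lambda_j+\eta_j+\delta_j+\mu_j1_{n_j>0})$. So the measure is invariant. The network is therefore stable exactly when (\ref{traffic}) has a solution with all $q_j\in(0,1)$, which is decidable by Tarski's theorem \cite{Tar}.

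\item[Case 2:] \emph{Single renewal arrivals.} Here the problem is again undecidable.
\end{description}

\begin{theorem}\label{renewal}
Theorem \ref{main} remains true if each stream of batches of size $B$ is replaced by a suitable renewal stream of single customers, independent of $x$, with two-phase hyperexponential inter-arrival times. The Markov state then includes the phases of these streams.
\end{theorem}

\begin{proof}
Let $c$ bound the total rate of the service and disaster clocks acting on a switch, and put $\omega=(1+c)/\delta$. Replace a batch stream of rate $\lambda\le1$ by a source which turns on at rate $\lambda$, turns off at rate $\omega$, and emits customers at rate $\omega B/\delta$ while on. This interrupted Poisson process is a renewal process with hyperexponential intervals \cite{Kuc}.

Call an on-period \emph{bad} if it contains fewer than $B$ arrivals, or a ring of one of the clocks above. Three quantities are $O(\delta)$: the fraction of time on, the rate of such rings during on-periods, and the rate of bad periods. We include the phases in the patterns, and add to $\Omega_n$ the centred counts of bad periods, which are regenerative.

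A busy period of the switch starts either at the first arrival of an on-period or after a ring within that period. This gives (S1). A busy period that starts in a good on-period contains at least $B$ customers, which gives (S2). Each good on-period that starts in $\mathcal A$ ends a sojourn in $\mathcal A$, which gives (S3).

The shadows use the same sources as the switches, and regenerate when they are empty with their sources off. The batches entered the proof of Theorem \ref{main} only through (S1)--(S3), the shadows, irreducibility and bounded arrival rates. So the rest of that proof is unchanged.
\end{proof}

\section{Limits of explicit and numerical solution}\label{sec5}
For one node with Poisson batch input, the solution in \cite{GKB} is algebraic in the parameters. It gives the stability condition and the mean population $L$ explicitly. The following corollary shows that neither extends to networks.

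\begin{corollary}
For suitable choices of $\mathcal S$, the family $\mathcal N(x)$ of Theorem \ref{main} has the following properties.
\begin{itemize}
\item[(a)] No algorithm decides, given a rational $x$, whether $\mathcal N(x)$ is stable.
\item[(b)] The set of $x$ for which $\mathcal N(x)$ is stable has infinitely many connected components. In particular it is not semialgebraic.
\item[(c)] For some $x$, replacing the batches by single Poisson arrivals with the same customer rates changes whether the network is stable.
\item[(d)] No computable function $f$ satisfies $L\le f(N)$ for all stable networks $\mathcal N(10^{-N})$.
\end{itemize}
\end{corollary}

\begin{proof}
For (b), let $\mathcal S$ be the even numbers. For the other parts let $\mathcal S$ be non-recursive. Then (a) is immediate. If (c) failed, Case 1 would decide $\mathcal S$.

Suppose $f$ as in (d) exists, and uniformize the chain. For $N\in\mathcal S$, the stationary probability of at most $2f(N)$ customers is at least $1/2$. From each such state we can compute a path to the empty state. This gives a computable positive lower bound on the stationary probability of the empty state, and hence a computable upper bound on its mean return time. For $N\notin\mathcal S$ the mean return time is infinite. As it is the limit of a computable increasing sequence, we could detect that it exceeds the bound. Then the complement of $\mathcal S$ would be recursively enumerable, a contradiction.
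\end{proof}

\section{Concluding remarks}\label{sec6}
For exponential networks with routed negative customers and disasters, stability is decidable under single Poisson arrivals. It is undecidable under Poisson batch arrivals, and also under single renewal arrivals. The number of nodes and the batch size in our construction are fixed but very large, and we have not tried to reduce them. The proof uses both kinds of routed negative arrival, and it uses nodes without external disasters. We do not know whether batches of size two already suffice, or whether the problem remains undecidable when only one kind of negative arrival is routed.

\section{Appendix}
We prove Proposition \ref{map}. Fix a counter machine $\mathcal U$ which, started with $N$ in its first counter and $0$ in the others, halts exactly when $N\in\mathcal S$ \cite{Min}.

A \emph{stack machine} has a finite control, finitely many infinite stacks over finite alphabets, and a timer with values in $\{0,\dots,N\}$. Its \emph{situation} consists of the control state, the top symbols, and whether the timer is zero. Depending on the situation, it stops or makes a step. A step changes the control state and pushes or pops at most one symbol on each stack. It may also set the timer to $N$, or decrement the timer if it is nonzero. The next lemma is a variant of Hooper's recursive construction \cite{Hoo}; compare \cite[Proposition 3.2]{BK}.

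\begin{lemma}\label{machine}
There is a stack machine, whose program does not depend on $N$, with these properties. If $N\in\mathcal S$, its runs from all configurations have bounded length. If $N\notin\mathcal S$, it has an infinite run, from eventually constant stacks, which never pops a symbol that was present initially.
\end{lemma}

\begin{proof}
Each counter of $\mathcal U$ is stored on a stack, as tokens above a separator. Two further stacks $U,U'$ hold tokens, separators and stars. The \emph{budget} of such a stack is the number of tokens above its first separator. It is infinite if a star comes first or if there is no separator. A call stack saves the calling line and the state of $\mathcal U$, and one control bit records the exchange of $U$ and $U'$. The procedure $\Pi(U,U')$ is as follows.
\begin{enumerate}
\item Push a separator on $U'$ and on each counter stack. Using the timer, push $N$ tokens on the first counter. Put $\mathcal U$ in its initial state.
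\item While the top of $U$ is not a separator: pop it if it is a token; simulate one step of $\mathcal U$, and stop if $\mathcal U$ halts; call $\Pi(U',U)$; push a token on $U'$.
\item While the top of $U'$ is not a separator: pop it if it is a token; decrement each nonzero counter; call $\Pi(U',U)$; push a token on $U$.
\item Using the timer, decrement each nonzero counter $N$ times. Pop one symbol from $U'$ and from each counter stack, and return.
\end{enumerate}
The budget of a call is that of its first argument. Let $\mathcal U$ halt at step $\tau\le\infty$.

A call with finite budget $a<\tau$ makes calls with budgets $0,\dots,a-1$ and then $a-1,\dots,0$. By induction on $a$, it returns with all stacks restored. If $\tau<\infty$, a call with budget at least $\tau$ stops the machine. If $\tau=\infty$, start at line 1 with a star on top of $U$. This gives the required infinite run.

Now let $\tau<\infty$, and suppose some configuration has an infinite run. Every call made during this run has budget less than $\tau$, so it returns and restores the stacks. Consider the invocation in progress at time zero. Its timer loops are finite. Its loops in lines 2 and 3 are also finite, because the budgets of successive calls rise or fall by one. So it returns. The same holds for its caller, for the caller of that one, and so on.

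Let $a_i$ be the budget of the first argument of the $i$th of these invocations when it returns. That stack is the second argument of its caller. The caller pushes one token, on one of its two arguments, and by the end of line 3 it has moved all tokens from the second to the first. Hence $a_{i+1}\ge a_i+1$. If $a_i\ge1$, the caller also makes a call with budget at least $a_i-1$, so $a_i\le\tau$. This is a contradiction, so all runs are finite. The space of configurations is compact, and the set of those surviving $t$ steps is closed. Therefore the run lengths are bounded.
\end{proof}

\emph{Coding.} Label control states and symbols by numbers in $\{10,20,\dots,10r\}$, and put $\beta=100r$. Code a stack $\omega_0\omega_1\cdots$ by $\sum_i\omega_i\beta^{-i}$, and the timer value $j$ by $10+10^{1-j}$. A configuration becomes a vector $\xi$ within distance $1$ of a vector $\alpha$ of multiples of $10$, which codes its situation.

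In situation $\alpha$ a step acts by a map $T_\alpha$. This map sets the control coordinate to a constant, and acts on the coordinates that it changes by
\begin{align*}
&\text{push }\omega:\ \ \xi\mapsto\omega+\xi/\beta, &&\text{pop }\omega:\ \ \xi\mapsto\beta(\xi-\omega),\\
&\text{set}:\ \ \xi\mapsto10+10x, &&\text{decrement}:\ \ \xi\mapsto10+10\max(\xi-10,10x).
\end{align*}
Here $x=10^{-N}$. Let $T_\alpha(\xi,u)$ be the homogeneous version, in which constants are multiplied by $u$. Let the integer $\Lambda$ bound $\|T_\alpha(\xi,1)\|$ for all $\alpha$, all $x\le1$ and all $\xi$ within distance $3$ of a situation.

Put $d_\alpha=\|\xi-u\alpha\|$, and let $\alpha$ range over the situations in which the machine does not stop. Define $F(\xi,u,h)=(\xi',u',h')$ on the nonnegative orthant by
\begin{align*}
\xi'&=\min\Bigl\{\Lambda u,\ \sum_\alpha\bigl(T_\alpha(\xi,u)-\Lambda(d_\alpha-3u)^+\bigr)^+\Bigr\}\quad\text{(coordinatewise)},\\
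u'&=\min\{u,\ 2(u-h)^+\},\\
h'&=\min\bigl\{u,\ (4h-u)^++\min_\alpha(d_\alpha-2u)^+\bigr\}.
\end{align*}
If $h\ge u/2$ or $\min_\alpha d_\alpha\ge3u$, then $h'=u\ge u'$, and so $F^3(\xi,u,h)=0$. Otherwise exactly one $\alpha$ has $d_\alpha<3u$, and then $u'=u$ and $\xi'=T_\alpha(\xi,u)^+$. If moreover $h\le u/4$ and $d_\alpha\le2u$, then $h'=0$.

\emph{The case $N\in\mathcal S$.} Suppose $F^{t+3}(\xi,u,h)\ne0$. Then $u$ is constant and positive for $t$ steps, and we may take it to be $1$. Each of the first $t+1$ points is within distance $3$ of a situation, and each is obtained from the previous one by the corresponding $T_\alpha$.

These situations form a run of the machine, as we now check. A symbol just pushed is read correctly, because $0\le\xi/\beta<1$, and the matching pop restores the earlier coordinate. So we may define each initial stack by the symbols read when its height reaches a new minimum. After $i\ge1$ decrements the timer coordinate is at least $10+10^{i+1-N}$, so it reads as nonzero only if $i<N$. We may therefore define the initial timer as the number of decrements before the first zero reading, or as $N$ if there is no zero reading before it is set. After it is set, the timer is coded exactly.

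By Lemma \ref{machine}, $t$ is bounded. Hence some iterate of $F$ vanishes.

\emph{The case $N\notin\mathcal S$.} Let $\bar\xi_t$ code the infinite run of Lemma \ref{machine}; the vector $\bar\xi_0$ is rational. Start at $(\bar\xi_0,1,0)$ and iterate $F$, with an error of at most $c'(2\beta)^{-t}$ at step $t$. We claim that for small $c'$,
\[
|u_t-1|\le\tfrac12,\qquad h_t\le u_t/4,\qquad\|\xi_t/u_t-\bar\xi_t\|\le1\qquad\text{for all }t .
\]
While these bounds hold, $F$ preserves $u$, resets $h$ to zero, and moves $\xi/u$ by the correct map $T_\alpha$. Each step $s$ adds an error of order $c'(2\beta)^{-s}$.

After step $s$ a stack is at most $s+1$ symbols above its initial height, and it never goes below that height. So an error made at step $s$ in a stack coordinate is later multiplied by at most $\beta^{s+1}$. An error in the timer is multiplied by at most $10^N$ before it is erased. The total error in every coordinate is thus at most a constant times $c'\sum_s2^{-s}$. The claim follows by induction. In particular the values of $T_\alpha$ stay positive, so the positive part in $F$ has no effect.

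\emph{Reduction to the form (\ref{Phi}).} The map $F$ is composed of rational linear maps and positive parts, and $x$ enters only through the product $xu$. Carry each real quantity as a difference of two nonnegative ones. Then $F$ is computed by a circuit of some depth $\ell$, in which each gate is either a nonnegative linear combination or an operation $(z_j-z_l)^+$, applied to the preceding level. Both kinds of gate have the form (\ref{Phi}). The first has nonnegative weights, and the second has the weights $1$ and $-1$. One gate forms $xu$.

Identify the output level with the input level, and let $\Phi$ update all $\ell$ levels at once. Then $\Phi^\ell$ acts on the input level as $F$, and every level is a function of the input level at most $\ell-1$ steps earlier. This proves (a).

For (b), let $z^*$ be $(\bar\xi_0,1,0)$ on the input level and zero elsewhere. Extend the given sequence by exact iteration. For small $c$, its input level at the times $\ell t$ is a perturbed orbit of $F$ as above, so $\|z^{\ell t}\|\ge\frac12$. Since $\Phi$ is Lipschitz and $\Phi(0)=0$, the norms at the intermediate times are also at least $c$ when $c$ is small. \qed

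\end{document}
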